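# Competitive Ratios Are the Computational Limit of Online Resource Allocation Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that knows which request types can arrive in each period can often guarantee far more revenue than a general-purpose rule earns. We determine how much of this gain can be obtained efficiently. In personalized assortment with at least $k$ units of each product, inventory balancing earns a fraction $\Gamma_k=1-(1+1/k)^{-k}$ of the optimal robust revenue. We prove that, for every $k$, no polynomial-time method guarantees $\Gamma_k+\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This covers every learning method with a polynomial training budget. The proof rests on a general reduction that turns missing information in an online problem into computational hardness of a fully specified robust instance. For online linear programming, the reduction rules out every constant factor. The difficulty comes from changes in the type sets. With a bounded number of changes, one linear program gives a policy that is near-optimal for large inventories, in time polynomial in the number of resources.

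## 1. Introduction

In online resource allocation, a firm commits scarce inventory to each request without seeing the later ones. The classical theory evaluates a rule by its competitive ratio against an offline optimum. Inventory balancing, for example, has ratio $1/2$ for unit inventories and approaches $1-1/e$ for large ones (Kalyanasundaram and Pruhs 2000, Mehta et al. 2007, Golrezaei et al. 2014). These limits reflect a lack of information, since the rule knows nothing about future requests.

Wang, Li, Chen, and Song (2026) study a firm that knows its instance, including the request types admissible in each period. An adversary picks among those types after observing the inventory. The firm seeks the largest revenue $V^*$ that it can guarantee. Dynamic programming finds the optimal policy, but its state space is exponential in the number of resources. Wang et al. therefore train allocation and adversary policies by reinforcement learning. They prove convergence for tabular policies and report gains over classical rules with neural ones.

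This leaves open whether any scalable method can guarantee revenue close to $V^*$, or at least a larger fraction of it than the classical rules do. Competitive lower bounds do not answer the question, because $V^*$ is attained by an online policy that has exactly the firm's information. We show that the answer is negative and find the exact threshold for assortment. There are three contributions.

**The exact threshold for assortment.** For every minimum inventory $k$, the best fraction of $V^*$ that can be guaranteed in polynomial time is
$$\Gamma_k=1-(1+1/k)^{-k},$$
unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 1). Inventory balancing attains this fraction without reading the future type sets. The hardness holds with equal prices and a bounded number of types per period. In the matching version, it holds even when some online policy serves every request on every admissible sequence.

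**A general reduction.** Any finite hard distribution for an online allocation problem can be converted into fully specified robust instances on which efficient methods obtain essentially no better ratio (Theorem 2). It follows that online linear programming has no constant-factor approximation, even with large capacities. It also follows that an efficient method cannot beat the competitive ratio $1-1/e$ on matching instances whose best competitive ratio is one.

**A tractable case.** Suppose the horizon splits into $K$ intervals, each with a fixed set of at most $d$ types. For assortment, we obtain a fraction $1-1/\sqrt{k+1}$ of $V^*$ in time polynomial in $d^K$ and the input size. A similar bound holds for online linear programming (Theorem 3). Under an exponential-time hypothesis, the exponent $K$ cannot be replaced by $K^\beta$ for any $\beta<1$.

### 1.1. Literature

**Online resource allocation.** The ratio $1-1/e$ originates with Karp et al. (1990). Kalyanasundaram and Pruhs (2000) identify $\Gamma_k$ as the optimal deterministic competitive ratio for matching with capacity $k$. Later work treats budgets, customer choice, multiple prices, and unequal capacities (Mehta et al. 2007, Buchbinder et al. 2007, Golrezaei et al. 2014, Ma and Simchi-Levi 2020, Albers and Schubert 2021). Banerjee et al. (2026) prove minimax optimality of water-filling for many objectives. All these results compare with an offline optimum. Our Proposition 1 uses the standard primal–dual argument from this literature. The matching hardness against the best online policy is new.

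**Adversarial learning.** Zuzic et al. (2020), Du et al. (2022), and Wang et al. (2026) train allocation policies against learned adversaries. Our results limit the worst-case guarantees of such methods when type sets may vary over time.

**Approximating the optimal online policy.** With stochastic arrivals, the optimal online matching policy is PSPACE-hard to approximate within some constant (Papadimitriou et al. 2024). It is APX-hard for i.i.d. arrivals (Teng and Yang 2026). In the fixed-order stochastic model, efficient algorithms do beat the best competitive ratio when measured against the online optimum (Papadimitriou et al. 2024, Braverman et al. 2025). We show that this separation disappears in the robust assortment model.

**Robust optimization and computational hardness.** Feige et al. (2007) use online algorithms to approximate robust covering problems, and Goerigk et al. (2022) classify the exact complexity of multistage robust problems. Korman (2004) and Kapralov et al. (2013) combine online uncertainty with an NP-hard offline problem. In our matching instances, the offline problem is solvable in polynomial time and the whole instance is known. We use three known tools: hardness of label cover (Bafna et al. 2024), its covering interpretation (see Dinur and Safra 2004), and the minimax construction of hard distributions (Lipton and Young 1994, Impagliazzo 1995).

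## 2. Model Formulation

There are $m$ resources with capacities $C_1,\dots,C_m$ and $H$ periods. The instance lists a finite nonempty type set $\mathcal B_h$ for each period. In period $h$, the adversary observes the history and selects $b_h\in\mathcal B_h$. The firm sees $b_h$ and takes a feasible action. Let $J(\mu,\nu)$ be the expected revenue of allocation policy $\mu$ against adversary $\nu$. Both may be randomized and history dependent. Define
$$\operatorname{Rev}(\mu)=\inf_\nu J(\mu,\nu),\qquad V^*=\max_\mu\operatorname{Rev}(\mu).$$
A sequence in $\mathcal B_1\times\dots\times\mathcal B_H$ is *admissible*. This is the model of Wang et al. (2026) with type sets that do not depend on the state. Our hardness results therefore also apply to their general model.

**Example 1 (Personalized assortment).** Product $i$ has integer inventory $C_i\ge1$ and price $r_i\ge0$. A type $b$ specifies positive weights $w_{b0},w_{b1},\dots,w_{bm}$. The firm offers a set $S$ of in-stock products. The customer buys $i\in S$ with probability
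$$P_i(S,b)=\frac{w_{bi}}{w_{b0}+\sum_{j\in S}w_{bj}}.$$

**Example 2 (Online linear programming).** A type is a finite list of options $(r,x)$, with reward $r\ge0$ and consumption $x\in\mathbb R^m_+$. The firm picks one option that fits the remaining capacity, or rejects. In the special case of *matching*, every option earns one and uses one unit of one resource. A type is then a set of resources.

Example 2 has no chance moves. Backward induction thus gives a deterministic policy that earns at least $V^*$ on every admissible sequence.

### 2.1. Efficient methods

A *method* is a randomized algorithm that reads an instance with rational data and then acts online. Its running time includes all planning, simulation, and training. It is *$c$-approximate* on a class if its induced policy satisfies $\operatorname{Rev}(\mu)\ge cV^*$ throughout the class. We ignore the exponentially small error of sampling rational probabilities with fair coins.

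Our main assumption is $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, meaning that 3SAT has no polynomial-size circuits. For quantitative bounds we use a weak form of the nonuniform exponential-time hypothesis.

**Hypothesis E.** There is no $\beta<1$ such that 3SAT formulas of size $n$ are decided by circuits of size $2^{O(n^\beta)}$.

### 2.2. Inventory balancing and the robust value

The *load* of a product is the number of its units already sold. For $0\le\ell\le C_i$, put
$$\psi_i(\ell)=\frac{(1+1/C_i)^{\ell}-1}{(1+1/C_i)^{C_i}-1}.$$
At loads $(\ell_i)$, *inventory balancing* offers an in-stock set $S$ that maximizes $\sum_{i\in S}r_i\{1-\psi_i(\ell_i)\}P_i(S,b)$. Such a set can be found by sorting the adjusted prices (Talluri and van Ryzin 2004).

**Proposition 1.** *If every inventory is at least $k$, inventory balancing is $\Gamma_k$-approximate.*

All proofs are in the appendices.

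## 3. The Computational Limit of Online Robust Allocation

**Theorem 1 (Exact threshold).** *Fix an integer $k\ge1$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time method is $(\Gamma_k+\varepsilon)$-approximate on either of the following classes:*

1. *matching instances with all capacities $k$, in which some deterministic online policy serves every request of every admissible sequence;*
2. *assortment instances with all inventories $k$, all prices one, and $V^*\ge(1-\varepsilon)H$.*

*This remains true when $|\mathcal B_h|$ is bounded by a constant depending only on $k$ and $\varepsilon$. Under Hypothesis E, it also holds for running time $2^{H^\beta}$ times a polynomial in the input size, for every $\beta<1$.*

The proof first constructs a game in which the firm lacks information about future type sets. It then replaces the missing information by a hard computation.

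### 3.1. Request trees

A *request tree* $\mathcal T$ consists of:

- resources with capacities;
- a finite rooted tree with all leaves at depth $T$, and probabilities $p(u\mid v)$ of moving from each node $v$ to its children $u$;
- at each non-root node $v$, a finite nonempty set $B_v$ of types as in Example 2;
- at each non-root node $v$, a rule $\nu_v$ that selects a type in $B_v$ as a function of the earlier types and actions.

A random path $v_1,\dots,v_T$ is drawn from the root. In round $t$, the firm learns $v_t$, receives the type selected by $\nu_{v_t}$, and acts. Let $A(\mathcal T)$ be its largest possible expected revenue.

For a leaf $\lambda$, let $V_\lambda$ be the robust value of the instance whose type sets are those on the path to $\lambda$. Put $V(\mathcal T)=\mathbb E V_\lambda$, which we assume positive, and
$$c(\mathcal T)=A(\mathcal T)/V(\mathcal T).$$
If every $B_v$ is a singleton, the tree is a distribution over request sequences and $V_\lambda$ is the offline optimum. In that case $c(\mathcal T)$ is the usual distributional bound on the competitive ratio of randomized algorithms.

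**Proposition 2 (A tight tree).** *For all integers $k,J\ge1$, there is a matching request tree with all capacities $k$ such that $V_\lambda=T$ at every leaf and*
$$c(\mathcal T)\le\Gamma_k+\frac1{2\sqrt J}+\frac{1+\ln J}{J}.$$

**Why a new construction is needed.** Singleton type sets cannot push the ratio for matching below $1-1/e$, which randomized algorithms attain. The argument of Kalyanasundaram and Pruhs reaches $\Gamma_k$, but its benchmark chooses a matching in hindsight. Our benchmark must be one online policy that succeeds on every sequence in a product of type sets.

We achieve this by repeatedly splitting the resources into random groups and retiring one group. Every admissible request contains equally many resources from each group. A firm that knows which group will retire can always serve from that group, while the current type set reveals nothing about its identity. The adversary remains free to request the most heavily loaded resources in each group.

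### 3.2. From missing information to hard computation

Let $r_{\max}$ be the largest reward in $\mathcal T$. A *$k$-extension* of $\mathcal T$ is an instance with disjoint copies of the resources of $\mathcal T$ and additional *auxiliary* resources of capacity $k$. Each of its types is a type of $\mathcal T$ on one copy, with some added options. Each added option earns $r_{\max}$ and uses one unit of one auxiliary resource. In particular, extensions of matching trees are matching instances.

**Theorem 2 (Reduction).** *Fix a request tree $\mathcal T$ with rational data, an integer $k\ge1$, and $\varepsilon\in(0,1)$. There is a family $\mathcal I$ of $k$-extensions, each associated with a leaf $\lambda$, with the following properties.*

1. *The type sets have bounded size, and the input size is polynomial in $H$.*
2. *Some deterministic policy earns at least $(H/T)V_\lambda$ on every admissible sequence.*
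3. *Suppose a method runs in time $\tau(H)$, where $\tau(H)\ge H$ is nondecreasing, and satisfies*
$$\operatorname{Rev}(\mu)\ge\{c(\mathcal T)+\varepsilon\}(H/T)V_\lambda\quad\text{throughout }\mathcal I.\tag{1}$$
*Then 3SAT has circuits of size polynomial in $\tau(n\log^{O(1)}n)$.*

*If every $B_v$ is a singleton, part 3 requires the revenue bound only against fixed admissible sequences.*

**Why knowing the instance does not help.** The extension admits the requests of every node of the tree. Each node attaches auxiliary options to its requests. On one hidden path, the adversary can confine these options to a small set of resources, which makes them almost worthless. Off that path it cannot, and the firm can serve the requests from auxiliary stock. An optimal policy therefore plans for the hidden path alone. Recognizing which nodes allow such confinement is NP-hard, so an efficient firm discovers the path only as it unfolds.

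The next three corollaries assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $\mathcal C$ be a class of online linear programming instances. A tree is *in* $\mathcal C$ if each root-to-leaf path gives an instance in $\mathcal C$. The class is *closed* if, for every such tree, it contains all $k$-extensions for some $k$. Let $c_{\rm rand}(\mathcal C)$ be the infimum of $c(\mathcal T)$ over trees in $\mathcal C$ with singleton type sets. This is the randomized competitive ratio in its distributional form.

**Corollary 1 (Competitive ratios as thresholds).** *On a closed class $\mathcal C$, no polynomial-time method is $(c_{\rm rand}(\mathcal C)+\varepsilon)$-approximate for any $\varepsilon>0$. Conversely, every deterministic $c$-competitive algorithm is $c$-approximate.*

Thus the competitive ratio is the exact threshold whenever an efficient deterministic algorithm matches the randomized bound. One example is AdWords in the small-bid limit (Mehta et al. 2007).

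**Corollary 2 (Online linear programming).** *For every $k$ and $c>0$, no polynomial-time method is $c$-approximate for online linear programming. This holds even if all capacities equal $k$ and each option uses one unit of one resource.*

**Corollary 3 (Instance-specific competitive ratios).** *Fix $k$ and $\varepsilon>0$. Consider matching instances with capacities $k$ that admit a deterministic $1$-competitive policy. No polynomial-time method earns a fraction $1-1/e+\varepsilon$ of the offline optimum, in expectation, on every admissible sequence of every such instance.*

## 4. Tractable Instances and Operational Implications

### 4.1. Few changes in the type sets

Suppose the horizon consists of $K$ consecutive *regimes*. Regime $j$ has $H_j$ periods with a common type set $B_j$, where $|B_j|\le d$.

For each type $b$, let $\mathcal P_b$ be the convex hull of the pairs (expected reward, expected consumption) of all actions, ignoring capacity. For assortment, $\mathcal P_b$ has a description with $O(m)$ constraints (Lemma 3). Assign a point $z(b_1,\dots,b_j)=(r,x)(b_1,\dots,b_j)\in\mathcal P_{b_j}$ to each prefix in $B_1\times\dots\times B_j$, for $j\le K$. Let $W$ be the largest number for which these points can satisfy
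$$\sum_{j=1}^KH_j\,r(b_1,\dots,b_j)\ge W,\qquad \sum_{j=1}^KH_j\,x(b_1,\dots,b_j)\le C\qquad\text{for all }(b_1,\dots,b_K).\tag{2}$$
This linear program has the familiar scenario-tree form of multistage robust optimization (see Georghiou et al. 2019), with one stage per regime.

The adversary may switch types in every period, so the policy interpolates an optimal solution. Let $\pi_i$ be the empirical distribution of types in a completed regime $i$. When type $b$ arrives in period $h$ of regime $j$, the policy aims for
$$(\hat r_h,\hat x_h)=\sum_{b_1,\dots,b_{j-1}}\pi_1(b_1)\cdots\pi_{j-1}(b_{j-1})\,z(b_1,\dots,b_{j-1},b)\in\mathcal P_b.\tag{3}$$

**Theorem 3 (Near-optimal policies).** *We have $V^*\le W$. Suppose all capacities are at least $k$. A randomized rounding of (3) runs in time polynomial in $d^K$ and the input size, and has the following guarantees.*

1. *For assortment, $\operatorname{Rev}(\mu)\ge(1-1/\sqrt{k+1})\,W$.*
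2. *For online linear programming with consumption in $[0,1]^m$, $\operatorname{Rev}(\mu)\ge(1-\eta-1/k)\,W$, provided $\eta=\sqrt{2\ln(mk)/k}<1$.*

The instances of Theorem 1 have constant $d$ and $K\le H$. Under Hypothesis E, time polynomial in $d^{K^\beta}$ and the input size, with $\beta<1$, therefore cannot even achieve $\Gamma_k+\varepsilon$.

### 4.2. Operational implications

**Insight 1: With large inventories, changing type sets drive the computational cost.** For $K=1$, program (2) separates into one small linear program per type, and $W$ is the least of their values. The experiments of Wang et al. (2026) have $K=1$. On their small online linear programming instance, the three values are $30$, $30$, and $21$, against the reported $V^*=20$. Their inventories are small, so Theorem 3 leaves room for the gains they obtain from learning.

**Insight 2: With few regimes and large inventories, adaptivity adds little to the adversary's power.** The proof of $V^*\le W$ uses only fixed sequences that repeat one type throughout each regime. Protection against all adaptive adversaries costs at most the factors in Theorem 3, relative to protection against those sequences.

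## 5. Conclusion

For every inventory level, inventory balancing has the best worst-case approximation of the robust assortment optimum that polynomial time allows, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. More generally, distributional lower bounds from competitive analysis become computational limits on robust planning. Better guarantees require additional structure, and a bounded number of regimes is sufficient when inventories are large.

These are worst-case results, and the constants in the hard instances are large. We do not know the threshold when each period has only two types. We also do not know whether the assumption can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## Appendix A. Proofs for Section 2

**Proof of Proposition 1.** Fix an adversary playing against inventory balancing. Feed the resulting types to an optimal policy that has its own inventory and independent purchases. The type sequence is admissible and independent of this second system's randomness. The second system therefore earns at least $V^*$ in expectation.

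Let $Z_{hi}$ and $Z^*_{hi}$ indicate a sale of product $i$ in period $h$ in the first and second systems. Let $\ell_{hi}$ be the load under inventory balancing before period $h$.

Sold-out products have adjusted price zero, and removing them from an assortment cannot reduce the other purchase probabilities. Inventory balancing thus maximizes adjusted revenue over all assortments, including the one offered by the second system. Hence
$$\mathbb E\sum_{h,i}r_i\{1-\psi_i(\ell_{hi})\}Z^*_{hi}\le\mathbb E\sum_{h,i}r_i\{1-\psi_i(\ell_{hi})\}Z_{hi}.$$
Since $\psi_i$ increases from zero and $\sum_hZ^*_{hi}\le C_i$,
$$\sum_h\psi_i(\ell_{hi})Z^*_{hi}\le C_i\psi_i(\ell_{H+1,i})=\sum_hC_i\{\psi_i(\ell_{hi}+1)-\psi_i(\ell_{hi})\}Z_{hi}.$$
Direct substitution gives $1-\psi_i(\ell)+C_i\{\psi_i(\ell+1)-\psi_i(\ell)\}=1/\Gamma_{C_i}\le1/\Gamma_k$. Multiply the second display by $r_i$, sum over $i$, take expectations, and add the first. This gives $V^*\le\Gamma_k^{-1}\,\mathbb E\sum_{h,i}r_iZ_{hi}$. ∎

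## Appendix B. Analysis of the Computational Limit

### B.1. The tight request tree

**Proof of Proposition 2.** *Construction.* Put $g=J^2$ and start with $Jg$ *active* resources of capacity $k$. There are $J$ epochs, indexed by $q=J,J-1,\dots,1$. Epoch $q$ starts with $qg$ active resources and has three steps.

1. The active resources are partitioned uniformly at random into $q$ groups of size $g$.
2. For $j=1,\dots,g$, in this order, there are $k$ rounds of *rank* $j$. Their type set consists of all sets with exactly $j$ resources from each group.
3. A uniformly random group is retired, and its resources cease to be active.

A node records the round number and the partitions drawn so far. The retired group is thus revealed in the first round of the next epoch. The last epoch has only one group, so a leaf determines all retirements. The depth is $T=kJg$.

The selection rule sorts each group by decreasing load at the start of the epoch, breaking ties by index. In a round of rank $j$, it selects the first $j$ resources of each group.

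*Value at a leaf.* A firm that knows the leaf serves each request from the group that will retire in the current epoch. It has not used this group in earlier epochs. Before a round of rank $j$, it has used fewer than $jk$ units of the group. Any admissible type contains $j$ of the group's resources, with total capacity $jk$. One of them is therefore available, and $V_\lambda=T$.

*A potential function.* Now fix any policy that learns the nodes online. Put $\rho=k/(k+1)$ and $f(\ell)=k(1-\rho^{k-\ell})$ for $0\le\ell\le k$. Then $f(0)=k\Gamma_k$ and $f(k)=0$. For $\ell<k$,
$$\Delta_\ell:=f(\ell)-f(\ell+1)=\rho^{k-\ell}\in(0,1),\qquad 1-\Delta_\ell=f(\ell)/k.$$
Let $\Psi$ be the revenue so far plus the sum of $f(\text{load})$ over active resources. Initially $\Psi=T\Gamma_k$, and at the end $\Psi$ is the total revenue. A sale at current load $\ell$ raises $\Psi$ by $f(\ell)/k$.

*Sales in one epoch.* Condition on the history before the partition of epoch $q$. Let $F$ be the sum of $f(\text{load})$ over active resources at that time. Let $\ell_{a,j}$ be the starting load of the $j$th resource of group $a$ in sorted order.

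A sale of rank $j$ occurs at load at least $\min_a\ell_{a,j}$. Since $f$ is nonnegative and decreasing, the epoch's sales raise $\Psi$ by at most $\sum_jf(\min_a\ell_{a,j})$.

Let $X_{a,z}$ count the resources of group $a$ with starting load at most $z$. The set $\{j:\ell_{a,j}\le z\}$ consists of the last $X_{a,z}$ ranks. The union of these sets over $a$ therefore has size $\max_aX_{a,z}$. Using $f(\ell)=\sum_{z=0}^{k-1}\Delta_z\mathbf 1\{\ell\le z\}$, we obtain
$$\sum_{j=1}^gf\big(\min_a\ell_{a,j}\big)=\sum_{z=0}^{k-1}\Delta_z\max_aX_{a,z}.$$
Each $X_{a,z}$ is hypergeometric. Its variance is at most $g/4$, and its mean $\bar X_z$ does not depend on $a$. Hence
$$\mathbb E\max_aX_{a,z}\le\bar X_z+\Big(\sum_a\operatorname{Var}X_{a,z}\Big)^{1/2}\le\bar X_z+\tfrac12\sqrt{qg}.$$
We have $\sum_z\Delta_z\bar X_z=F/q$ and $\sum_z\Delta_z\le k$. The expected increase from sales is thus at most $F/q+\frac k2\sqrt{qg}$.

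*Retirement.* There are at most $kg$ sales in the epoch, and each lowers the sum of $f(\text{load})$ by at most one. The retired group is uniform and independent of these sales. Retirement therefore lowers $\Psi$ by at least $(F-kg)/q$ in expectation.

The terms $F/q$ cancel. Summing over epochs gives
$$A(\mathcal T)\le T\Gamma_k+\sum_{q=1}^J\Big(\frac k2\sqrt{qg}+\frac{kg}q\Big)\le T\Big(\Gamma_k+\frac1{2\sqrt J}+\frac{1+\ln J}J\Big).\qquad∎$$

### B.2. Two tools from complexity theory

A label cover instance has a bipartite graph with edge set $E$, alphabets $\Sigma_L,\Sigma_R$, and a map $\phi_e:\Sigma_L\to\Sigma_R$ for each edge. A labeling satisfies $e$ if $\phi_e$ maps the label of its left endpoint to that of its right endpoint. The *value* is the largest fraction of edges satisfied by one labeling. We use the following result.

**Label cover theorem** (Bafna et al. 2024, Theorem 1.2). *For every $\delta_0>0$, a polynomial-time reduction maps 3SAT formulas of size $n$ to label cover instances of size $n\log^{O(1)}n$, with alphabet sizes bounded in terms of $\delta_0$. Satisfiable formulas give value one. Unsatisfiable formulas give value at most $\delta_0$.*

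Fix parameters $L\ge1$, $\delta\in(0,1)$, and $\sigma$. A *gadget of order $N$* has a ground set $Y$ of size $\sigma N$ and lists $\mathcal D_1,\dots,\mathcal D_N$. Each list consists of $\sigma$ nonempty subsets of $Y$, with repetitions allowed. A set $S\subseteq Y$ *covers* a list if some member of the list is contained in $S$. The gadget is

- *open* if some $S$ with $|S|\le N$ covers all lists;
- *locked* if every $S$ with $|S|\le LN$ covers at most $\delta N$ lists.

No gadget is both open and locked. A gadget is encoded by $\sigma^2N^2$ bits.

**Lemma 1 (Gadgets).** *For all $L,\delta$, there are a constant $\sigma$ and a polynomial-time map from 3SAT formulas of size $n$ to gadgets of order at most $n\log^{O(1)}n$. Satisfiable formulas give open gadgets, and unsatisfiable formulas give locked gadgets.*

**Proof.** Apply the label cover theorem with $\delta_0=\delta^2/L$. Put $N=|E|$ and $Y=E\times\Sigma_R$. For a right vertex $y$ and a label $\beta$, let $Z(y,\beta)=\{(e,\beta):y\in e\}$. These blocks are disjoint, and $|Z(y,\beta)|=\deg y$. For a left vertex $x$ and a label $\alpha$, put
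$$D(x,\alpha)=\bigcup_{e=(x,y)\in E}Z(y,\phi_e(\alpha)).$$
The list of an edge with left endpoint $x$ is $(D(x,\alpha))_{\alpha\in\Sigma_L}$. Pad with unused elements and repeated sets to reach a common constant $\sigma$.

If a labeling satisfies all edges, the blocks of its right labels have total size $N$ and cover all lists.

Conversely, suppose $|S|\le LN$ and $S$ covers the lists of an edge set $E'$ with $|E'|>\delta N$. Put $S_y=\{\beta:Z(y,\beta)\subseteq S\}$. Then
$$\sum_{(x,y)\in E}|S_y|=\sum_y|S_y|\deg y\le LN.$$
Give each left endpoint $x$ of an edge in $E'$ a label $\alpha$ with $D(x,\alpha)\subseteq S$. Give each $y$ a uniform label from $S_y$ when this set is nonempty. Label all other vertices arbitrarily. An edge $(x,y)\in E'$ is satisfied with probability $1/|S_y|$. By Cauchy–Schwarz, the expected number of satisfied edges is at least $|E'|^2/(LN)>\delta_0N$. The formula is therefore satisfiable. ∎

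The next lemma is a standard use of the minimax theorem (Lipton and Young 1994, Impagliazzo 1995).

**Lemma 2 (Hard distributions).** *Let $\mathcal Y,\mathcal N\subseteq\{0,1\}^w$ be disjoint and nonempty. For $s\ge1$ and $\gamma\in(0,1)$, at least one of the following holds.*

*(a) There are distributions $\mathsf P$ on $\mathcal Y$ and $\mathsf Q$ on $\mathcal N$ such that $\mathsf P(\Phi=1)-\mathsf Q(\Phi=1)\le\gamma$ for every circuit $\Phi$ of size at most $s$.*

*(b) A circuit of size polynomial in $s,w,1/\gamma$ equals one on $\mathcal Y$ and zero on $\mathcal N$.*

**Proof.** Consider the finite zero-sum game in which the maximizer picks $\Phi$ and the minimizer picks $(y,z)\in\mathcal Y\times\mathcal N$. The payoff is $\Phi(y)-\Phi(z)$. If the value is at most $\gamma$, the marginals of an optimal minimizing strategy give (a).

Otherwise, some random circuit has acceptance probabilities satisfying $a(y)-a(z)>\gamma$ for all such pairs. By Hoeffding's inequality and a union bound, there are $O(w/\gamma^2)$ circuits whose average is within $\gamma/3$ of $a$ on all $2^w$ inputs. Thresholding this average gives (b). ∎

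### B.3. The reduction

**Proof of Theorem 2.** Write $A=A(\mathcal T)$ and $V=V(\mathcal T)$, and let $|\mathcal T|$ be the number of nodes. Choose the constants
$$R=\Big\lceil\frac{3r_{\max}k(T+1)}{\varepsilon V}\Big\rceil,\qquad L=RT,\qquad\delta=\frac1{R|\mathcal T|},\qquad\gamma=\frac{\varepsilon V}{3T^2r_{\max}}.$$
Take $\sigma$ from Lemma 1.

*Step 1: The instances.* Assign a gadget $G_v$ of order $N$ to each non-root node $v$. Denote its ground set by $Y_v$ and its lists by $\mathcal D_{v,i}$.

Create $M=RN$ copies of the resources of $\mathcal T$. Give each copy $j$ an index $i(j)\in\{1,\dots,N\}$, using each index $R$ times. The auxiliary resources are the disjoint sets $Y_v$ and a *reserve* $O$ of $N$ further resources.

The periods are the pairs $(t,j)$, with $t\le T$ and $j\le M$, in lexicographic order. Thus $H=TM=LN$. The types in period $(t,j)$ are the triples $(v,b,D)$ such that
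$$v\text{ has depth }t,\qquad b\in B_v,\qquad D\in\mathcal D_{v,i(j)}.$$
Such a type has the options of $b$ on copy $j$, and an auxiliary option for each resource in $D\cup O$.

The instance belongs to $\mathcal I$, with leaf $\lambda$, if the gadgets on the path to $\lambda$ are open and all others are locked. Part 1 is immediate.

*Step 2: A policy that knows the path.* Let $v_1,\dots,v_T$ be the path to $\lambda$. For each copy, simulate a deterministic policy that earns at least $V_\lambda$ on every sequence in $B_{v_1}\times\dots\times B_{v_T}$. Treat a request $(v,b,D)$ in period $(t,j)$ as follows.

- If $v=v_t$, feed $b$ to simulation $j$ and take its action.
- If $v\ne v_t$, feed an arbitrary type in $B_{v_t}$ to simulation $j$. Serve the actual request from $D$ if possible, and otherwise from the reserve if possible.

We check that the reserve suffices. For a node $v$ off the path, let $S_v\subseteq Y_v$ be the resources that are full at the end. Then $|S_v|\le H=LN$. If a request $(v,b,D)$ in copy $j$ cannot be served from $D$, then $S_v$ covers $\mathcal D_{v,i(j)}$.

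Since $G_v$ is locked, this happens in at most $\delta NR$ copies, and at most once in each. Summing over nodes, at most $\delta NR|\mathcal T|=N$ requests need the reserve. Every off-path request therefore earns $r_{\max}$.

In each copy, actual consumption never exceeds simulated consumption, so the on-path actions are feasible. Actual revenue is at least simulated revenue in every period. The total is at least $MV_\lambda$, which proves part 2.

*Step 3: The experiments.* Suppose a method satisfies (1). On instances outside $\mathcal I$, stop it after $\tau(H)$ steps and treat missing or infeasible actions as rejections.

Fix $N$ such that both open and locked gadgets of order $N$ exist. Apply Lemma 2 to these two sets, with $s$ a sufficiently large fixed polynomial in $\tau(LN)$. Suppose that alternative (a) holds, with $\mathsf P$ on open gadgets and $\mathsf Q$ on locked gadgets. For each open gadget, fix a set of size at most $N$ that covers all its lists, and call it the gadget's *cover*.

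The *history of a copy* consists of its types $b$ and its actions, with every auxiliary option recorded as a rejection. It is a feasible history for the resources of $\mathcal T$.

For a node $v$ with path $v_1,\dots,v_t=v$, define *experiment $v$* as follows. Draw all gadgets independently, using $\mathsf P$ at $v_1,\dots,v_t$ and $\mathsf Q$ elsewhere. Run the method through period $(t,M)$. In period $(t',j)$, the adversary plays $(v_{t'},b,D)$, where:

- $b$ is selected by $\nu_{v_{t'}}$ from the history of copy $j$;
- $D$ is the first member of $\mathcal D_{v_{t'},i(j)}$ contained in the cover of $G_{v_{t'}}$.

Fix a copy $j$ and a child $u$ of $v$. We claim that the laws of this copy's history through round $t$ in experiments $u$ and $v$ are within $\gamma$ in total variation.

Through round $t$, the two experiments differ only in the law of $G_u$, and neither uses a cover of $G_u$. If the claim fails, some set of histories has probability more than $\gamma$ larger in experiment $u$. By averaging, we can fix the other gadgets and the method's coins while preserving this gap.

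Hardwire these values, together with the covers at $v_1,\dots,v_t$. On input $G_u$, a circuit can now build the instance, simulate the first $t$ rounds, and test whether the copy's history lies in the set. The tree is fixed, so the selection rules and the final test have constant size. The circuit therefore has size at most $s$, contradicting (a). This proves the claim.

*Step 4: Revenue of one copy.* For a node $v$ and a feasible history $\omega$ through its round, let $F_v(\omega)$ be the revenue of $\omega$ plus the optimal expected future revenue in $\mathcal T$. For a child $u$ of $v$, put
$$U_u(\omega)=\max_aF_u(\omega,\nu_u(\omega),a),$$
where $a$ ranges over feasible actions. Then $F_v=\sum_up(u\mid v)U_u$, and the value at the root is $A$. All these functions take values in $[0,Tr_{\max}]$.

Write $\mathbb E_v$ for expectation over the history of copy $j$ in experiment $v$. The definition of $U_u$ and the claim in Step 3 give
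$$\mathbb E_uF_u\le\mathbb E_uU_u\le\mathbb E_vU_u+\gamma Tr_{\max}.$$
Averaging over children yields $\sum_up(u\mid v)\mathbb E_uF_u\le\mathbb E_vF_v+\gamma Tr_{\max}$. Induction on depth gives
$$\sum_\lambda\Pr(\lambda)\,\mathbb E_\lambda F_\lambda\le A+\gamma T^2r_{\max}=A+\varepsilon V/3.\tag{4}$$
At a leaf, $F_\lambda$ is the copy's revenue from its own resources.

*Step 5: The contradiction.* In experiment $\lambda$, every auxiliary option uses the reserve or one of the $T$ covers. Auxiliary revenue is thus at most $r_{\max}k(T+1)N\le M\varepsilon V/3$. Summing (4) over copies, the method's expected revenue over a random leaf is at most $M(A+2\varepsilon V/3)$.

Every instance drawn in experiment $\lambda$ belongs to $\mathcal I$ with leaf $\lambda$, and the adversary is admissible. By (1), the same expectation is at least $M(A+\varepsilon V)$. This is a contradiction, so alternative (b) holds.

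For every $N$, open and locked gadgets are therefore separated by a circuit of size polynomial in $\tau(LN)$. If one of the two sets is empty, a constant circuit suffices. Composing these circuits with Lemma 1 proves part 3.

Finally, if all $B_v$ are singletons, the adversary in experiment $\lambda$ plays a sequence that is fixed once the instance is drawn. This proves the last assertion. ∎

### B.4. Consequences

**Proof of Theorem 1.** We may assume that $\varepsilon$ is rational and $\Gamma_k+\varepsilon\le1$. Choose a tree from Proposition 2 with $c(\mathcal T)\le\Gamma_k+\varepsilon/4$, and apply Theorem 2 with $\varepsilon/4$. The instances in $\mathcal I$ are matching instances with capacities $k$. Since $V_\lambda=T$, some deterministic policy serves all $H$ requests.

Suppose a method guarantees $(\Gamma_k+\varepsilon/2)H$ on $\mathcal I$. If it runs in polynomial time, 3SAT has polynomial-size circuits. If it runs in time $2^{H^\beta}\operatorname{poly}(H)$, 3SAT has circuits of size $2^{O(n^{\beta'})}$ for every $\beta'\in(\beta,1)$. This proves the assertions for matching.

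For assortment, take an instance in $\mathcal I$ with $m$ resources and put $\kappa=\varepsilon/(8m)$. Give every product price one. Replace each type $b$ by the weights
$$w_{b0}=\kappa,\qquad w_{bi}=1\ \ (i\in b),\qquad w_{bi}=\kappa^2\ \ (i\notin b).$$
The firm can simulate the matching policy that serves everything and offer only the product it selects. That product is in stock and sells with probability $1/(1+\kappa)$. Hence $V^*\ge H/(1+\kappa)$.

Now run a $(\Gamma_k+\varepsilon)$-approximate assortment method inside the matching game, simulating the purchases. Match the request to the purchased product if that product belongs to $b$, and reject otherwise. Actual stock is at least simulated stock, so this is feasible.

The simulated history determines the actual one, so every matching adversary induces an assortment adversary. In each period, a product outside $b$ is purchased with probability at most $m\kappa^2/\kappa=m\kappa$. The matching method thus guarantees
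$$\frac{(\Gamma_k+\varepsilon)H}{1+\kappa}-m\kappa H\ge(\Gamma_k+3\varepsilon/4)H,$$
and the matching case applies. ∎

**Proof of Corollary 1.** Choose a tree in $\mathcal C$ with $c(\mathcal T)\le c_{\rm rand}(\mathcal C)+\varepsilon/2$. Apply Theorem 2 with $\varepsilon/2$ and a value of $k$ given by closedness. Then $\mathcal I\subseteq\mathcal C$, and part 2 shows that the assumed approximation implies (1).

For the converse, the adversary may play any fixed admissible sequence. The offline optimum of every such sequence is therefore at least $V^*$. A deterministic $c$-competitive algorithm earns at least $cV^*$ on each of them, and hence against every adversary. ∎

**Proof of Corollary 2.** Use one resource of capacity $k$ and $J$ batches of $k$ requests. In batch $j\le j^*$, each request uses one unit and earns $2^j$. Later requests have no options. The index $j^*\in\{1,\dots,J\}$ is random, with $\Pr(j^*\ge j)=2^{1-j}$.

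A deterministic policy sells some number $n_j$ of units in batch $j$ if $j\le j^*$, where $\sum_jn_j\le k$. Its expected revenue is $2\sum_jn_j\le2k$. The expected offline optimum is $k\,\mathbb E2^{j^*}=k(J+1)$. Thus $c(\mathcal T)\le2/(J+1)$, and Theorem 2 applies with $J$ large. ∎

**Proof of Corollary 3.** Use the triangular distribution of Karp et al. (1990). Order $J$ resources of capacity $k$ uniformly at random. Phase $i$ has $k$ requests, each for the last $J-i+1$ resources in this order. Then $V_\lambda=T=kJ$.

By symmetry, the resource in position $j$ receives expected load at most $k/(J-i+1)$ in phase $i\le j$. Hence
$$c(\mathcal T)\le\frac1J\sum_{j=1}^J\min\Big\{1,\sum_{i\le j}\frac1{J-i+1}\Big\}\longrightarrow\int_0^1\min\{1,-\ln(1-x)\}\,dx=1-\frac1e.$$
The type sets are singletons. In the resulting family $\mathcal I$, a deterministic policy serves every request, so every admissible sequence has offline optimum $H$. The last assertion of Theorem 2 completes the proof. ∎

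## Appendix C. Proofs for Section 4

The following description of purchase probabilities is known (see Gallego et al. 2015). We include a proof because the policy uses its construction.

**Lemma 3 (Purchase probabilities).** *For type $b$, the purchase-probability vectors of random assortments form the polytope*
$$\mathcal X_b=\Big\{x\ge0:\ \frac{x_i}{w_{bi}}\le\frac{1-\sum_jx_j}{w_{b0}}\ \text{ for all }i\Big\}.$$
*Each $x\in\mathcal X_b$ can be realized in polynomial time using only products with $x_i>0$. Setting coordinates to zero preserves membership in $\mathcal X_b$.*

**Proof.** Every assortment gives a point in the convex set $\mathcal X_b$. Conversely, let $x\in\mathcal X_b$. Put $x_0=1-\sum_ix_i>0$ and $y_i=x_iw_{b0}/(x_0w_{bi})\in[0,1]$. Offer $S(u)=\{i:y_i\ge u\}$, where $u\in(0,1]$ has density
$$\frac{x_0}{w_{b0}}\Big(w_{b0}+\sum_{i\in S(u)}w_{bi}\Big).$$
This density integrates to $x_0+\sum_ix_i=1$, and product $i$ sells with probability $y_ix_0w_{bi}/w_{b0}=x_i$. At most $m+1$ assortments occur. The last claim follows from the defining inequalities. ∎

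**Proof of Theorem 3.** *Upper bound.* Fix a policy $\mu$ and play it against the sequence that repeats $b_j$ throughout each regime $j$. Its expected reward and consumption per period in regime $j$ depend only on $b_1,\dots,b_j$ and form a point in $\mathcal P_{b_j}$. These points satisfy (2) with $\operatorname{Rev}(\mu)$ in place of $W$. Hence $V^*\le W$.

*The targets.* On any realized sequence, summing (3) over periods gives
$$\sum_h(\hat r_h,\hat x_h)=\sum_{b_1,\dots,b_K}\pi_1(b_1)\cdots\pi_K(b_K)\sum_{j=1}^KH_j\,z(b_1,\dots,b_j).$$
This is a convex combination of the left sides of (2). Therefore, on every path,
$$\sum_h\hat r_h\ge W,\qquad\sum_h\hat x_h\le C.\tag{5}$$
There are at most $Kd^K$ prefixes, which gives the stated running time.

*Assortment.* Set the sold-out coordinates of $\hat x_h$ to zero and realize the resulting vector by Lemma 3. For the analysis, give each sold-out product a fictitious sale with probability $\hat x_{hi}$.

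Let $N_i$ count the actual and fictitious sales of product $i$, and put $\Lambda_i=\sum_h\hat x_{hi}\le C_i$. Actual sales equal $\min\{N_i,C_i\}$. Against any adversary, $N_i-\Lambda_i$ is a sum of martingale differences whose conditional variances are at most $\hat x_{hi}$. Thus $\mathbb EN_i=\mathbb E\Lambda_i$ and $\mathbb E(N_i-\Lambda_i)^2\le\mathbb E\Lambda_i$. Cauchy–Schwarz and Markov's inequality give
$$\mathbb E(N_i-C_i)^+\le\mathbb E\big[|N_i-\Lambda_i|\,\mathbf 1\{N_i\ge C_i+1\}\big]\le\frac{\mathbb E\Lambda_i}{\sqrt{C_i+1}}.$$
Expected revenue is therefore at least $(1-1/\sqrt{k+1})\,\mathbb E\sum_ir_i\Lambda_i$. Since $\sum_ir_i\Lambda_i=\sum_h\hat r_h\ge W$, part 1 follows.

*Online linear programming.* With probability $1-\eta$, draw an action from a distribution with mean $(\hat r_h,\hat x_h)$, and take it if it fits. In all other cases, reject. Let $X_i$ be the total consumption of resource $i$ by the drawn actions, whether or not they are taken.

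Put $e^\theta=1/(1-\eta)$. For $x\in[0,1]$, we have $e^{\theta x}\le1+(e^\theta-1)x$. The conditional exponential moment of the consumption drawn in period $h$ is thus at most $e^{\eta\hat x_{hi}}$. The resulting supermartingale and (5) give $\mathbb Ee^{\theta X_i}\le e^{\eta C_i}$. Hence
$$\Pr(X_i>C_i-1)\le(1-\eta)^{C_i-1}e^{\eta C_i}\le\frac{e^{-\eta^2k/2}}{1-\eta}=\frac1{mk(1-\eta)}.$$
Let $\mathcal E_h$ be the event that the consumption drawn before period $h$ is at most $C_i-1$ for every $i$. On $\mathcal E_h$, every option fits. These events decrease in $h$, and $\hat r_h\ge0$. Expected revenue is therefore at least
$$(1-\eta)\sum_h\mathbb E[\hat r_h\mathbf 1_{\mathcal E_h}]\ge(1-\eta)\,W\Pr(\mathcal E_{H+1})\ge(1-\eta-1/k)\,W.\qquad∎$$
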